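# The Price of the First Order: Minimax Regret of Pricing and Inventory Control as a Function of the Fixed Ordering Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller sets prices and replenishes stock for $T$ periods while learning a parametric demand curve. Each order costs $k$, holding a unit costs $h$ per period, and shortages are backlogged, so an order cycle lasts about $N=\sqrt{k/h}$ periods. The known regret guarantee is of order $N^{7/2}\sqrt T$, and the known lower bound has no fixed cost in it. We ask how much the fixed cost adds to the cost of learning. When the horizon covers at least a constant number of cycles, we show that the minimax regret is, up to logarithmic factors,
$$\sqrt T+\min\{k,\;h^{-2/3}\}+\min\{N^{4/5},\;kN^2/T^2\}.$$
Both new terms come from the first order, which commits the seller for a whole cycle before much demand has been seen. An optimal policy postpones that order and learns from backordered demand. Ordering immediately can cost order $k$, even for affine demand. The minimax regret is not monotone in $T$, and its worst case over the cost parameters is $T^{4/5}$.

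**Keywords:** dynamic pricing • fixed ordering cost • economic order quantity • demand learning • minimax regret

## 1. Introduction

Chen, Simchi-Levi, Wang, and Zhou (2022), hereafter CSWZ, showed that the optimal $(s,S,\boldsymbol p)$ policy for joint pricing and inventory control can be learned with regret $\widetilde O(\sqrt T)$. Their bound contains a factor $(\overline S/\underline d)^{7/2}$, where $\overline S$ bounds the order-up-to level and $\underline d$ is the smallest possible demand. The ratio $\overline S/\underline d$ is at least of the order of the cycle length $N$, so the guarantee is informative only when $T$ exceeds $N^7$. The matching lower bound is obtained by setting all inventory costs to zero.

These bounds leave open what the fixed cost does to learning. The question matters most when that cost is large, as for a seller who reprices daily and receives a few shipments a year. A bad price can be corrected the next day, whereas a bad lot stays in the warehouse for a cycle.

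### 1.1. Main Results and Contributions

**1.1.1. The Minimax Rate.** Define
$$\Psi=\min\{k,h^{-2/3}\}+\min\{N^{4/5},kN^2/T^2\},\qquad R=\sqrt T+\Psi. \tag{1}$$
For $T$ at least a constant multiple of $N$, we prove that the minimax regret is $\widetilde\Theta(R)$, uniformly in $k$ and $h$ (Corollary 1). For example, let $h=1/k$, so that ordering and holding costs are comparable to revenue. The rate then has four phases, with boundaries given up to constants.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $k\le T\le k^{11/10}$ | $k^{4/5}$ |
| $k^{11/10}\le T\le k^{7/6}$ | $k^3/T^2$ |
| $k^{7/6}\le T\le k^{4/3}$ | $k^{2/3}$ |
| $T\ge k^{4/3}$ | $\sqrt T$ |

In the second phase, a longer horizon lowers the cumulative regret.

**1.1.2. The First Order.** Waiting $m$ periods before ordering costs about $m^2$ in backlog and reveals demand to accuracy $\epsilon=m^{-1/2}$. Two mistakes remain possible.

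First, the lot size can be wrong by $\epsilon/h$, which costs $\epsilon^2/h$. Balancing this against $m^2$ gives $h^{-2/3}$.

Second, the number of orders is an integer, and the plans with $n$ and $n+1$ orders may be nearly tied. Following the wrong plan costs $N\epsilon$, which gives $N^{4/5}$. Switching to the right plan after one cycle costs $k/n^2$, where $n\approx T/N$. This is why a longer horizon helps.

**1.1.3. Removing the Cycle Length from the Leading Term.** Theorem 1 gives regret $\widetilde O(\sqrt T+k)$ for every horizon. It needs no prior ranges for $s$ and $S$ and no density for the noise. The reason is that the marginal value of inventory stays bounded however long the cycles are.

### 1.2. Literature Review

**1.2.1. Literature on Learning with Fixed Costs.** Chen and Simchi-Levi (2004a, b) established the optimality of $(s,S,\boldsymbol p)$ policies under known demand. The closest work to ours is CSWZ. We take from it the model, the regression oracle, and the combination of optimism, a Wasserstein estimate of the noise, and infrequent replanning. CSWZ allow general convex inventory costs. We use linear holding and backlog costs in order to track $h$.

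Chen, Li, and Simchi-Levi study learning when prices change every period and stock is replenished on a fixed calendar. There the seller chooses neither the date of the first order nor the number of orders. Yuan et al. (2021) and Hao et al. (2026) learn $(s,S)$ policies without pricing. For lead times, a similar question about problem constants has led to multiplicative (Agrawal and Jia 2022) and additive (Chen, Jiang, Zhang, and Zhou 2022) bounds, against different benchmarks. We know of no earlier lower bound for the present model that grows with $k$.

**1.2.2. Literature on Lot Sizing and Advance Sales.** Our analysis uses the deterministic model of pricing within an order cycle (Rajan et al. 1992) and the finite-horizon economic order quantity (Schwarz 1972). Using early sales or advance bookings to size an order is an established idea (Fisher and Raman 1996, Tang et al. 2004). We determine how long a delay attains the minimax rate, and what loss remains.

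## 2. Problem Formulation

Initial inventory is $x_1=0$, and the horizon $T\ge2$ is known. In period $t$ the seller chooses a level $y_t\ge x_t$ and a price $p_t\in[0,1]$. The seller then observes $d_t=D(p_t)+\beta_t$, and $x_{t+1}=y_t-d_t$. The period's profit is
$$(p_t-c)d_t-k\mathbf 1\{y_t>x_t\}-\ell(y_t-d_t),\qquad \ell(x)=hx^++bx^-.$$
Charging the unit cost $c\in[0,1]$ to sales, as in Equation (4) of CSWZ, amounts to settling terminal inventory at cost.

Let $\mathrm{OPT}$ be the supremum of expected total profit over nonanticipating policies that know $D$ and the noise law. The regret $\mathrm{Reg}$ of a policy is $\mathrm{OPT}$ minus its expected total profit. This benchmark is at least as strong as the best stationary $(s,S,\boldsymbol p)$ policy. The distinction matters, because a stationary policy can itself lose order $k$ at the end of the horizon.

### 2.1. Assumptions and Discussion

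**(A1)** The curve $D$ is continuous. The $\beta_t$ are i.i.d. with mean zero and unknown law $\mu$. At every price, demand lies in a known interval $[\underline d,\bar d]$ with $\underline d>0$.

**(A2)** The costs are known, with $b>0$, $0<h\le1$, and $0<k\le1/h$.

**(A3)** A continuous map $\eta:[0,1]\to\mathbb R^{\mathfrak d}$ with $\|\eta\|_2\le1$ and a number $\gamma\ge1$ are known. Put
$$\Lambda_t=I+\sum_{s<t}\eta(p_s)\eta(p_s)^\top,\qquad \Delta_t(p)=\gamma\|\eta(p)\|_{\Lambda_t^{-1}}.$$
From the data before period $t$, an oracle returns a continuous $\widehat D_t:[0,1]\to[\underline d,\bar d]$. With probability at least $1-T^{-2}$, we have $|\widehat D_t-D|\le\Delta_t$ for all $t\le T$.

The per-period cost of ordering and holding is of order $\sqrt{kh}$, so (A2) keeps it within the order of revenue. Assumption (A3) is the oracle assumption of CSWZ, with a slightly smaller failure probability. If $D=\eta^\top\theta_0$ with a known bound on $\|\theta_0\|_2$, clipped ridge regression satisfies it with $\gamma=O(\sqrt{\mathfrak d\log T})$ (Abbasi-Yadkori et al. 2011, theorem 2). For generalized linear models, see Filippi et al. (2010).

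Throughout,
$$\lambda=\sqrt{kh}=hN=k/N\le1,\qquad \zeta=\gamma^2\mathfrak d\log(1+T).$$
The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $b,\underline d,\bar d$ and may change between occurrences. The constants $C_0,C_1$ are fixed and sufficiently large.

### 2.2. The Deterministic Cycle Model

A *curve* is a continuous function from a nonempty compact subset of $[0,1]$ to $[\underline d,\bar d]$. For a curve $D$ and real $w,\tau$, define
$$\Pi(w)=\max_p\,(p-c-w)D(p),\qquad Q(\tau)=\frac{\Pi(0)-\Pi(h\tau)}h.$$
A unit sold $a$ periods after delivery has accumulated holding cost $w=ha$. Thus $Q(\tau)$ is the quantity sold in an optimally priced deterministic cycle of length $\tau$. Define also
$$G(\tau)=k+h\int_0^\tau Q(s)\,ds,\qquad f_L(n)=nG(L/n),\qquad J(L)=\min_{n\in\{1,2,\dots\}}f_L(n).$$
These are the costs of one cycle, of $n$ equal cycles covering $L$ periods, and of the best such plan. An integer minimizer of $f_L$ is an *optimal count*. Finally, put $\underline\tau=\tfrac12N\sqrt{2/\bar d}$ and $\bar\tau=2N\sqrt{2/\underline d}$.

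## 3. Our Proposed Algorithms

### 3.1. Small Fixed Costs: Optimistic Dynamic Programming

Let $\bar N=\lceil N\rceil$ and $\alpha=1-1/(T+\bar N)$. Take a continuous reward $\rho$ with $\max_p\rho(p)=0$ and random demands $d(p)\in[\underline d,\bar d]$ that are continuous in $p$. The planning equations are
$$
\begin{aligned}
W(y)&=\max_p\big\{\rho(p)+\mathbb E[(\alpha V-\ell)(y-d(p))]\big\},\\
U&=\max_yW(y)-k,\qquad V(x)=\max\{W(x),U\}.
\end{aligned}\tag{2}
$$
Lemma 2 gives a constant $K$, computable from $b,\underline d,\bar d$, such that $\alpha V-\ell$ is $K$-Lipschitz. These equations allow inventory to jump downward. We therefore apply them to a shadow inventory, in the spirit of the target levels of Huh and Rusmevichientong (2009).

**Algorithm 1.** Set $\tilde x_1=0$. The first phase begins in period 1. A phase begun at $t_0$ is replaced as soon as $t\ge2t_0$ or $\det\Lambda_t>2\det\Lambda_{t_0}$.

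1. At the start of a phase, let $\widehat\mu$ be the empirical law of the residuals $d_s-\widehat D_{t_0}(p_s)$, $s<t_0$. If $t_0=1$, use the point mass at zero.
2. Let $d(p)$ be $\widehat D_{t_0}(p)+\widehat\beta$ clipped to $[\underline d,\bar d]$, where $\widehat\beta\sim\widehat\mu$. Put $\bar r(p)=(p-c)\widehat D_{t_0}(p)+(K+1)\Delta_{t_0}(p)$. Solve (2) with $\rho=\bar r-\max\bar r$, and choose $S\in\arg\max W$.
3. In each period of the phase, set $\tilde y_t=S$ if $V(\tilde x_t)=U$, and $\tilde y_t=\tilde x_t$ otherwise. Charge a price attaining $W(\tilde y_t)$. Set $y_t=\max\{x_t,\tilde y_t\}$ and $\tilde x_{t+1}=\tilde y_t-d_t$.

### 3.2. Large Fixed Costs: Postponing the First Order

A *cycle* runs from an order to the period before the next order, or to period $T$. Let $\tau_i$ be the length of cycle $i$. The *age* $a_t$ is the number of periods since the last order, and is zero in an order period.

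A *regular cycle with lot $v$* orders up to $v+\bar d$ and ends once its cumulative demand reaches $v$. It has no backlog. Unless specified otherwise, it charges
$$p_t\in\arg\max_{p\in[0,1]}\big\{(p-c-ha_t)\widehat D_t(p)+|p-c-ha_t|\,\Delta_t(p)\big\}. \tag{3}$$
Set
$$m=\lceil\sqrt R\,\rceil,\quad M=\lceil R/\lambda\rceil,\quad \epsilon_1=\sqrt{2\zeta/m},\quad \epsilon_2=\sqrt{2\zeta/M},\quad \bar w=2h\bar\tau.$$

**Algorithm 2.** Carry out the following steps, stopping after period $T$.

1. For $m$ periods, order nothing and charge a maximizer of $\Delta_t$. Let $D^{(1)}=\widehat D_{m+1}$. Let $P$ consist of the prices at which $(p-c)D^{(1)}(p)$ is within $2\epsilon_1+\bar w\bar d$ of its maximum.
2. Let $n_1$ be an optimal count for $D^{(1)}$ and length $T-m$. Put $\tau_1^0=(T-m)/n_1$ and run a regular cycle with lot $Q^{(1)}(\tau_1^0)$. In its first $M$ periods, charge a maximizer of $\Delta_t$ over $P$.
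3. Let $D^{(2)}$ be $\widehat D_{m+M+1}$ restricted to $P$. Put $L=T-m-\tau_1$, and let $n_2$ be an optimal count for $D^{(2)}$ and length $L$.
4. For $i=2,\dots,n_2$, let $\tau_i^0$ be $(i-1)L/n_2-\sum_{j=2}^{i-1}\tau_j$, clipped to $[\underline\tau/2,2\bar\tau]$. Run a regular cycle with lot $Q^{(2)}(\tau_i^0)$.
5. With $\tau$ periods left, choose $p^{(a)}\in\arg\max_{p\in P}(p-c-ha)D^{(2)}(p)$ for $0\le a<\tau$. Order up to $\sum_aD^{(2)}(p^{(a)})+\tau\epsilon_2+\bar d\sqrt{2\tau\log T}$, and charge these prices.

Here $Q^{(j)}$ is the function $Q$ of the curve $D^{(j)}$.

### 3.3. Regret Convergence

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\big(\sqrt{\zeta T}+(k+1)\mathfrak d\log T\big).$$

**Theorem 2.** *Assume (A1)–(A3) and $T\ge C_0N$. If $k\ge C_1\zeta R$, Algorithm 2 satisfies $\mathrm{Reg}\le C\zeta R$. Using Algorithm 2 in this case and Algorithm 1 otherwise gives $\mathrm{Reg}\le C\zeta^2R$.*

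**Theorem 3.** *Assume (A2), $c=0$, and $T\ge C_0N$. Let the noise have the known density $\cos^2(\pi x/2)$ on $[-1,1]$. The worst-case regret of every policy satisfies the following bounds, with constants depending only on $b$.*

*(a) Over a suitable pair of nonincreasing Lipschitz curves, it is at least $\kappa\sqrt T$.*

*(b) Over the curves $D_\theta(p)=(99+\theta\lambda)/\max\{p,\frac12\}-\theta\lambda$, $\theta\in[1,2]$, it is at least $\kappa\Psi-C\sqrt{T\log T}$.*

*(c) Over the affine curves $D_\theta(p)=\theta(6-4p)$, $\theta\in[1,2]$, it is at least*
$$\kappa\big(k^{2/3}+\min\{k^{4/5},kN^2/T^2\}\big)-C\sqrt{T\log T}.$$
*For a policy that always orders in period 1, it is at least $\kappa k-C\sqrt{T\log T}$.*

When $kh$ is bounded below, affine demand therefore already produces both new terms. The last assertion applies to both algorithms of CSWZ.

Consider now the models $D=\eta^\top\theta_0$ with $\mathfrak d=2$, $c=0$, $\|\theta_0\|_2\le10^5$, and demands in $[1,10^5]$. Let $\mathfrak R^*$ be the minimax regret for the worst feature map $\eta$, which is revealed to the seller.

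**Corollary 1.** *Under (A2) and $T\ge C_0N$,*
$$\kappa R/\sqrt{\log T}\le\mathfrak R^*\le CR\log^4T.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, use Theorem 3(b) if $\Psi$ exceeds a large multiple of $\sqrt{T\log T}$, and Theorem 3(a) otherwise. The respective feature maps are $(1,1/\max\{p,\frac12\})/3$ and the pair of curves divided by $10^5$. ∎

Since $\min\{k,h^{-2/3}\}\le k^{2/5}h^{-2/5}=N^{4/5}$, we have $R\le CT^{4/5}$ in this range. This order is attained at $k=1/h=T/C_0$.

## 4. Regret Analysis

### 4.1. Upper Bounds for Estimation Errors

Let $\mathcal E$ be the event on which the following hold:

- the confidence bounds in (A3);
- $|\sum_{t\in I}\beta_t|\le\bar d\sqrt{2|I|\log T}$ for every interval $I\subseteq\{1,\dots,T\}$;
- for every $t\le T$, the empirical law of $\beta_1,\dots,\beta_t$ is within $\bar d\sqrt{2\log T/t}$ of $\mu$ in the Wasserstein distance $\mathcal W_1$.

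The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give $\Pr(\mathcal E^c)\le5T^{-2}$.

**Lemma 1.**

*(a) $\sum_{t\le T}\Delta_t(p_t)^2\le2\zeta$.*

*(b) After $j$ periods of maximizing $\Delta_t$ over a compact set, the width on that set is at most $\sqrt{2\zeta/j}$.*

*(c) Algorithm 1 has at most $C\mathfrak d\log T$ phases. Within a phase, $\Delta_{t_0}\le\sqrt2\Delta_t$. If the conditions of $\mathcal E$ hold for the data before $t_0$, then $\mathcal W_1(\widehat\mu,\mu)\le C\sqrt{\zeta/t}$ throughout the phase.*

*Proof.* Part (a) is the elliptical potential inequality $\sum_t\|\eta(p_t)\|^2_{\Lambda_t^{-1}}\le2\log\det\Lambda_{T+1}$ (Abbasi-Yadkori et al. 2011, lemma 11), combined with $\det\Lambda_{T+1}\le(1+T)^{\mathfrak d}$. Part (b) follows because widths decrease over time.

The determinant bound also gives the number of phases. Within a phase, $\Lambda_{t_0}\preceq\Lambda_t$ and $\det\Lambda_t\le2\det\Lambda_{t_0}$, so $\Lambda_t\preceq2\Lambda_{t_0}$. Taking a trace gives $\sum_{s<t_0}\Delta_{t_0}(p_s)^2\le\gamma^2\mathfrak d$. For $t_0>1$, the residuals therefore differ from the $\beta_s$ by at most $\gamma\sqrt{\mathfrak d/(t_0-1)}$ on average. Now use the triangle inequality and $t<2t_0$. The case $t_0=1$ is immediate. ∎

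### 4.2. Stability of the Dynamic Program

**Lemma 2.** *Equations (2) have a unique bounded continuous solution $V$. The function $u=V-U$ takes values in $[0,k]$, is $C$-Lipschitz, and vanishes outside $[-C,C\bar N]$. Also $u(S)=k$.*

*Proof.* For bounded continuous $V$, the function $W$ is continuous and tends to $-\infty$ in both directions. Thus (2) defines an $\alpha$-contraction on bounded continuous functions. Clearly $0\le u\le k=u(S)$. With $g=-(1-\alpha)U$,
$$u(x)=\Big(g+\max_p\big\{\rho(p)+\mathbb E[(\alpha u-\ell)(x-d(p))]\big\}\Big)^+. \tag{4}$$

Start at $\bar d\bar N$ and charge a maximizer of $\rho$ for $\bar N$ periods. This shows that
$$U+k\ge W(\bar d\bar N)\ge-h\bar d\bar N\sum_{j=0}^{\bar N-1}\alpha^j+\alpha^{\bar N}U.$$
The sum is at least $\bar N/2$, and $k\le h\bar N^2$. Hence $g\le g_0:=(2+\bar d)h\bar N$. Note that $h\bar N\le2$.

For $x\le-g_0/b$, Equation (4) gives $u(x)\le\alpha\sup_{z\le-g_0/b}u(z)$, so $u$ vanishes there. For $x\ge X:=\bar d+(3+\bar d)\bar N$, it gives
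$$u(x)\le\Big(\sup_{z\ge x-\bar d}u(z)-h\bar N\Big)^+.$$
Iterating $\bar N$ times shows that $u=0$ beyond $X+\bar d\bar N$.

Let $\mathrm{Lip}(z)$ be the Lipschitz constant of $u$ on $(-\infty,z]$. By (4),
$$\mathrm{Lip}(z+\underline d)\le\mathrm{Lip}(z)+\max\{b,1\},$$
and the increment is at most $h$ when $z\ge\bar d$. Crossing the support of $u$ takes at most $C$ steps of the first kind and $C\bar N$ of the second. Their increments total at most $C$. ∎

*Proof of Theorem 1.* Fix a phase for which the conditions of $\mathcal E$ hold before $t_0$. Put $\omega=\mathcal W_1(\widehat\mu,\mu)$, $\widehat g=\max\bar r-g$, and
$$A(x,y,p)=(p-c)D(p)-k\mathbf 1\{y\ne x\}+\mathbb E_\mu[(u-\ell)(y-D(p)-\beta)]-u(x).$$
The true and planning demands are within $\Delta_{t_0}(p)+\omega$ in $\mathcal W_1$. The function $\alpha u-\ell$ is $K$-Lipschitz, and $0\le(1-\alpha)u\le k/T$. Equation (2) therefore gives
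$$A(x,y,p)\le\widehat g+K\omega+k/T\qquad\text{for all }x,y,p, \tag{5}$$
$$A(\tilde x_t,\tilde y_t,p_t)\ge\widehat g-K\omega-2(K+1)\Delta_{t_0}(p_t). \tag{6}$$
Inequality (5) is a deterministic property of $u$. Summing it along an independent run of any policy gives $\mathrm{OPT}\le T(\widehat g+K\omega)+2k$. Hence
$$A(\tilde x_t,\tilde y_t,p_t)\ge\mathrm{OPT}/T-C\big(\omega+\Delta_{t_0}(p_t)+k/T\big).$$
In any other phase, the left side is at least $\mathrm{OPT}/T-C(k+1)$, because $\tilde y_t$ lies in the support of $u$.

Sum over $t$ and take expectations. The terms in $u$ telescope, leaving at most $k$ per phase. By Lemma 1, the shadow system satisfies the claimed regret bound.

It remains to compare the two systems. Since $x_t\ge\tilde x_t$, the real system orders only when the shadow jumps. After the first real order of a phase, both are at $S$, and they coincide for the rest of that phase. Before that order, real inventory is at most $C\bar N$ and falls by at least $\underline d$ per period. Its extra cost in a period is at most $hy_t^+$. The extra cost per phase is thus at most $Ch\bar N^2\le C(k+1)$. ∎

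### 4.3. Stability of the Cycle Model

Put $\varphi(\tau)=G(\tau)-\tau G'(\tau)$.

**Lemma 3.** *Every curve has the following properties.*

*(a) $Q(0)=0$ and $\underline d\le Q'\le\bar d$ almost everywhere. The function $\varphi$ has a unique positive zero $\tau^*\in[2\underline\tau,\bar\tau/2]$. With $q^*=Q(\tau^*)$,*
$$\tfrac12h\underline d(\tau-\tau^*)^2\le G(\tau)-hq^*\tau\le\tfrac12h\bar d(\tau-\tau^*)^2. \tag{7}$$

*(b) $f_L'(s)=\varphi(L/s)$, and $f_L''(s)\ge h\underline dL^2/s^3$ almost everywhere. If $L\ge\bar\tau$, every optimal count $n$ satisfies*
$$|n-L/\tau^*|<1,\quad n\ge2,\quad L/n\in[\underline\tau,\bar\tau],\quad |L/n-\tau^*|\le\tau^*/n\le CN^2/L,$$
*and $J(L)\le C\lambda L$. The function $J$ is nondecreasing.*

*(c) If $\tau_1+\dots+\tau_j=L$, then $\sum_iG(\tau_i)-f_L(j)$ lies between $\underline d$ and $\bar d$ times $\frac h2\sum_i(\tau_i-L/j)^2$.*

*Proof.* The function $\Pi$ is a maximum of lines with slopes in $[-\bar d,-\underline d]$, which bounds $Q'$. We have $\varphi(0)=k$ and $\varphi'(\tau)=-h\tau Q'(\tau)$, which locates $\tau^*$. The tangent to $G$ at $\tau^*$ is the line $hq^*\tau$, so Taylor's formula gives (7). Expansion at $L/j$ gives (c).

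Differentiation shows that $f_L$ is strictly convex with real minimizer $L/\tau^*$. This gives the assertions about $n$. The assertions about $J$ follow because $G$ is increasing on $[0,\infty)$ and $G(\bar\tau)\le Ck$. ∎

The next lemma bounds the cost of following an estimated plan throughout, and the cost of following it for one cycle.

**Lemma 4.** *Suppose that two curves satisfy $|\widehat Q-Q|\le\epsilon/h$ on $[0,\bar\tau]$. Let $L\ge\bar\tau$, and let $\widehat n$ be an optimal count for the hatted curve. Then*
$$f_L(\widehat n)-J(L)\le C(N\epsilon+L\epsilon^2/\lambda), \tag{8}$$
*and for $0\le\tau\le L$,*
$$G(\tau)+J(L-\tau)-J(L)\le C\Big(h(\tau-L/\widehat n)^2+\frac{\epsilon^2}h+\min\Big\{N\epsilon,\frac{kN^2}{L^2}\Big\}\Big). \tag{9}$$

*Proof.* On $[\underline\tau,\bar\tau]$ we have $|\widehat\varphi-\varphi|\le CN\epsilon$ and $|\varphi'|\ge\kappa hN$. Hence $|\widehat\tau^*-\tau^*|\le C\epsilon/h$. If $n$ is an optimal count for the unhatted curve, Lemma 3(b) gives
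$$|\widehat n-n|\le2+CL\epsilon/k,\qquad |L/\widehat n-L/n|\le C(\epsilon/h+N^2/L).$$
Since $\widehat f_L(\widehat n)\le\widehat f_L(n)$,
$$f_L(\widehat n)-f_L(n)\le\int_n^{\widehat n}(\varphi-\widehat\varphi)(L/s)\,ds\le CN\epsilon|\widehat n-n|.$$
This proves (8).

For $j\ge2$, follow a cycle of length $\tau$ by $j-1$ equal cycles. Lemma 3(c) gives
$$G(\tau)+J(L-\tau)\le f_L(j)+h\bar d(\tau-L/j)^2.$$
Taking $j=n$ proves (9) with $kN^2/L^2$ in place of the minimum. If $\epsilon\ge k/L$, that term is at most $\epsilon^2/h$, and we are done. Otherwise the right side of (8) is at most $CN\epsilon$. Taking $j=\widehat n$ then proves (9) with $N\epsilon$ in place of the minimum. ∎

Without concavity of revenue, a nearly optimal price can sell a very different quantity from an optimal one. Over a cycle, however, total sales are stable.

**Lemma 5.** *For prices $p_0,\dots,p_{\tau-1}$, let $\delta_a=\Pi(ha)-(p_a-c-ha)D(p_a)\ge0$ and $\delta=\sum_a\delta_a$. Then*
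$$h\Big(\sum_aD(p_a)-Q(\tau)\Big)^2\le C(h+\delta).$$

*Proof.* Using $p_a$ in the maximum that defines $\Pi(h(a+r))$ gives, for every real $r$,
$$Q(a+r)-Q(a)\le rD(p_a)+\delta_a/h.$$
For a positive integer $r$, the left sides sum to
$$\sum_{j=0}^{r-1}[Q(\tau+j)-Q(j)]\ge rQ(\tau)-\bar dr^2.$$
With $-r$ in place of $r$, they sum to at least $-rQ(\tau)-\bar dr^2$. Thus $|\sum_aD(p_a)-Q(\tau)|\le\bar dr+\delta/(hr)$. Take $r=1+\lfloor\sqrt{\delta/h}\rfloor$. ∎

### 4.4. The Loss of an Arbitrary Policy

Define
$$Z=\sum_t\big[\Pi(0)-(p_t-c)D(p_t)+k\mathbf 1\{y_t>x_t\}+\ell(y_t-d_t)-ha_t\beta_t\big],$$
where $a_t=0$ before the first order. Age is determined before demand, so expected profit equals $T\Pi(0)-\mathbb EZ$. With $Z^*=T\Pi(0)-\mathrm{OPT}$, we have $\mathrm{Reg}=\mathbb EZ-Z^*$.

Let $z_i$ be the inventory at the end of cycle $i$. The end-of-period inventories in that cycle sum to $\tau_iz_i+\sum a_td_t$. Since $\ell(x)=hx+(h+b)x^-$, we obtain
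$$Z=Z_0+\sum_iG(\tau_i)+\sum_t\delta_t+\sum_iB_i-r_0,\qquad 0\le r_0\le\bar dhT. \tag{10}$$
Here $Z_0$ is the contribution before the first order, and $\delta_t$ is the pricing loss of Lemma 5 at age $a_t$, counted from the first order onward. The boundary cost is
$$B_i=h\tau_iz_i+(h+b)\sum_{t\in\text{cycle }i}x_{t+1}^-.$$
The term $r_0$ comes from replacing each sum $\sum_{a<\tau_i}Q(a)$ by an integral.

Raising every negative order-up-to level to zero preserves the order dates and can only reduce cost. For lower bounds we therefore assume that all such levels are nonnegative. For a general policy, let $m$ be the number of periods before the first order and $q$ its order-up-to level. If there is no order, set $(m,q)=(T,0)$.

**Lemma 6.** *Let $k\ge C_1$ and $T\ge C_0N$. Let $n$ be an optimal count for length $T$, with margin $\Gamma=\min_{j\ne n}f_T(j)-f_T(n)$. Every policy satisfies*
$$\mathbb EZ\ge J(T)+\kappa\,\mathbb E\min\{\Gamma,\ m^2+h(q-Q(T/n))^2\}-ChT, \tag{11}$$
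$$\mathbb EZ\ge J(T)+\kappa\,\mathbb E\min\{k,\ m^2+h(q-q^*)^2\}-C(hT+kN^2/T^2). \tag{12}$$
*In particular, $Z^*\ge J(T)-ChT$.*

*Proof.* Note that $h\le1/C_1$ and $T\ge k\ge C_1$. Also $\Gamma\le k$, because $\varphi\le k$. On a path with no order, $Z\ge b\underline dT^2/2\ge J(T)+k$, which suffices. Consider a path with $j\ge1$ orders.

*Step 1: Backlogging saves little.* We have $z_i^-\le\tau_i\bar d$, and backlog grows by at most $\bar d$ per period. The backlogs in cycle $i$ therefore sum to at least $(z_i^-)^2/(2\bar d)$. Completing a square gives
$$B_i\ge\widetilde B_i-Ch^2\tau_i^2,\qquad \widetilde B_i:=h\tau_iz_i^++\frac{b(z_i^-)^2}{4\bar d}\ge0.$$
Attach the initial wait to the first cycle by putting
$$\tau_1'=\tau_1+m,\qquad \Sigma=G(\tau_1')+\sum_{i\ge2}G(\tau_i),\qquad Y=\Sigma-J(T)\ge0.$$
We have $Z_0\ge b\underline dm^2/2$, and
$$G(\tau_1')-G(\tau_1)\le h\bar d\tau_1'm\le b\underline dm^2/4+Ch^2(\tau_1')^2.$$
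Put $H=m^2+\sum_t\delta_t+\widetilde B_1$. Since $h^2\tau^2\le ChG(\tau)$, $h$ is small, and $J(T)\le CT$, Equation (10) yields
$$Z\ge(1-Ch)\Sigma+\kappa H-\bar dhT\ge J(T)+Y/2+\kappa H-ChT. \tag{13}$$

*Step 2: A wrong lot forces a wrong cycle length or another loss.* Let $\xi$ be the sum of the noises in cycle 1, and put $v=h(\tau_1'-T/n)^2$. We claim that
$$\min\{k,\ m^2+h(q-Q(T/n))^2\}\le C(v+H+h\xi^2+h). \tag{14}$$
If $\tau_1<\underline\tau/2$, then $v+m^2\ge\kappa k$, and (14) holds. Otherwise $\min\{k,hz_1^2\}\le C\widetilde B_1$. For $z_1>0$ this follows from $\min\{k,hz_1^2\}\le\lambda z_1$, and for $z_1\le0$ it is immediate. Now write
$$q-Q(T/n)=z_1+\xi+\Big(\sum_{\text{cycle }1}D(p_t)-Q(\tau_1)\Big)+\big(Q(\tau_1)-Q(T/n)\big),$$
and apply Lemma 5.

*Step 3: A wrong cycle length is costly.* By Lemma 3(c),
$$Y\ge f_T(j)-f_T(n)+\tfrac12h\underline d(\tau_1'-T/j)^2. \tag{15}$$
Hence $Y\ge\kappa\min\{\Gamma,v\}$. Moreover, (7) gives
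$$f_T(j)-f_T(n)\ge\tfrac h2\big[\underline d\,j(T/j-\tau^*)^2-\bar d(\tau^*)^2/n\big].$$
If $j<n/2$, the right side is at least $\kappa k$, because $C_0$ is large. If $j\ge n/2$, divide the inequality by $n$ and use that its left side is nonnegative. This gives
$$f_T(j)-f_T(n)\ge\kappa h(T/j-\tau^*)^2-CkN^2/T^2.$$
In both cases, (15) and Lemma 3(b) imply $Y\ge\kappa\min\{k,v\}-CkN^2/T^2$.

Combine the two bounds on $Y$ with (13) and (14), and take expectations. The variable $\xi$ is a sum of martingale differences, so $\mathbb E\xi^2\le CT$. For (12), also use $h(Q(T/n)-q^*)^2\le CkN^2/T^2$. ∎

### 4.5. Putting It Together

*Proof of Theorem 2.* Suppose that $k\ge C_1\zeta R$. Then $k>R$, so (1) gives $1/h\le R^{3/2}$. Also $N\le1/h$, and either $N\le R^{5/4}$ or $kN^2/T^2\le R$. Substitution shows that
$$m^2,\quad hT\log T,\quad \frac{\epsilon_1^2}h,\quad \min\Big\{N\epsilon_1,\frac{kN^2}{T^2}\Big\},\quad N\epsilon_2,\quad \frac{T\epsilon_2^2}\lambda\quad\text{are all at most }C\zeta R. \tag{16}$$
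Furthermore, $\epsilon_2\le\epsilon_1\le\lambda$ and $m\le M\le2N/C_1$.

Every completed regular cycle lasts between $\kappa N$ and $CN$ periods. For large $C_0,C_1$, the first cycle therefore contains its $M$ exploration periods, and $L\ge T/2\ge\bar\tau$. On every path $|Z|\le CT^2$, so $\mathcal E^c$ contributes at most $C$ to $\mathbb EZ$. We work on $\mathcal E$.

*Estimates.* By Lemma 1(b), $|D^{(j)}-D|\le\epsilon_j$ on the domain of $D^{(j)}$. A price attaining $\Pi(w)$ for some $w\in[0,\bar w]$ satisfies $(p-c)D(p)\ge\Pi(0)-\bar w\bar d$, so it belongs to $P$. Consequently,
$$|Q^{(j)}-Q|\le C\epsilon_j/h\quad\text{on }[0,2\bar\tau],\qquad j=1,2. \tag{17}$$

*Pricing losses.* At ages up to $2\bar\tau$, every price in $P$ has $\delta_t\le4\epsilon_1+2\bar w\bar d\le C\lambda$. The exploration in Step 2 thus costs at most $CR$. Under (3), optimism and $ha_t\le C$ give $\delta_t\le C\Delta_t(p_t)$. By Lemma 1(a), the pricing losses of all regular cycles total at most $C\zeta R$.

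*Cycle lengths.* Let $e_i=\tau_i-\tau_i^0$. The demand in a completed regular cycle is within $\bar d$ of its lot. Combining $Q'\ge\underline d$, Lemma 5, (17), and the noise bound gives
$$he_i^2\le C\Big(h\tau_i\log T+\frac{\epsilon_{\min\{i,2\}}^2}h+\sum_{\text{cycle }i}\delta_t\Big). \tag{18}$$
If the horizon interrupts a cycle, its demand is below its lot, and the same bound holds for $e_i^+$. The right side is at most $C\zeta R\le Ck/C_1$, with $C$ independent of $C_1$. For large $C_1$, the errors bounded in this way are at most $\underline\tau/4$.

Before clipping, $\tau_2^0=L/n_2$ and $\tau_{i+1}^0=L/n_2-e_i$ for $i\ge2$. By induction, no target is clipped, and each regular cycle starts with at least $\tau_i^0+\underline\tau$ periods left. Hence no regular cycle is interrupted. The final cycle has length $L/n_2-e_{n_2}\in(0,2\bar\tau]$.

*Boundary costs.* A regular cycle has $B_i\le h\bar d\tau_i$. The final cycle has no backlog and leaves at most $C(N\epsilon_2+\sqrt{N\log T})$ units. Its boundary cost is at most a constant times this quantity. Its pricing losses total at most $CN\epsilon_2$.

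*Cycle costs.* Lemma 3(c), together with (8), (16), and (18), gives
$$\sum_{i\ge2}G(\tau_i)\le f_L(n_2)+Ch\sum_{i=2}^{n_2}e_i^2\le J(L)+C\zeta R.$$
Here we used $n_2\epsilon_2^2/h\le CT\epsilon_2^2/\lambda$. For the first cycle, (9) gives
$$G(\tau_1)+J(L)\le J(T-m)+C\zeta R\le J(T)+C\zeta R.$$

Finally, $Z_0\le Cm^2$. By (10), $\mathbb EZ\le J(T)+C\zeta R$, and Lemma 6 gives $\mathrm{Reg}\le C\zeta R$. The case $k<C_1\zeta R$ follows from Theorem 1. ∎

**Lemma 7.** *If $k\ge C_1\sqrt{T\log T}$ and $T\ge C_0N$, then $Z^*\le J(T)+C\sqrt{T\log T}$.*

*Proof.* A seller who knows $D$ can run Steps 4 and 5 from period 1 with $L=T$, $D^{(2)}=D$, $P=[0,1]$, $\epsilon_2=0$, and prices attaining $\Pi(ha_t)$. All pricing losses vanish. By (18),
$$h\sum_ie_i^2\le ChT\log T\le C\sqrt{T\log T}\le Ck/C_1.$$
The preceding bounds on cycle lengths, boundary costs, and cycle costs now give the claim. ∎

## 5. Lower Bounds

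We use Le Cam's two-point method (see Tsybakov 2009). The square root of the noise density in Theorem 3 has a derivative of squared $L^2$ norm $\pi^2/4$. A shift of size at most $\varepsilon$ therefore has Hellinger affinity at least $1-\pi^2\varepsilon^2/8$. These bounds multiply under successive conditioning.

It follows that if $\|D-D'\|_\infty\le\varepsilon$, the laws of the first $j$ observations and the policy's random seed satisfy
$$\mathrm{TV}\le\tfrac\pi2\varepsilon\sqrt j\le\tfrac12\qquad\text{for }j\le\frac1{10\varepsilon^2}. \tag{19}$$

**Lemma 8.** *For two such curves, indexed by $i=1,2$, any numbers $q_1,q_2$, and any $\Gamma\ge0$,*
$$\max_i\mathbb E_i\min\{\Gamma,\ m^2+h(q-q_i)^2\}\ge\frac14\min\Big\{\Gamma,\ \frac{h(q_1-q_2)^2}4,\ \frac1{100\varepsilon^4}\Big\}.$$
*If $m=0$ almost surely, the last entry can be omitted.*

*Proof.* Put $m_0=\lfloor1/(10\varepsilon^2)\rfloor$ and $F=\{m\le m_0,\ |q-q_1|\ge|q-q_2|\}$. This event is determined by the seed and at most $m_0$ observations, so $\Pr_1(F)+\Pr_2(F^c)\ge\frac12$. On $F$, we have $|q-q_1|\ge|q_1-q_2|/2$. Off $F$, either $m>m_0$ or $|q-q_2|\ge|q_1-q_2|/2$. For the last assertion, use $m_0=0$. ∎

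### 5.1. Properties of the Two Families

Both families in Theorem 3(b) and (c) satisfy (A1) with $\underline d=1$ and $\bar d=201$, so $\underline\tau>N/21$. Put $\sigma=\lambda$ for family (b) and $\sigma=1$ for family (c).

**Lemma 9.** *Let $1\le\theta<\theta'\le2$ and $s=\theta'-\theta$. Then $\|D_{\theta'}-D_\theta\|_\infty\le C\sigma s$, and on $[\underline\tau,\bar\tau]$,*
$$|Q_{\theta'}-Q_\theta|\le CNs,\qquad G_{\theta'}-G_\theta\ge\kappa ks,\qquad \varphi_\theta-\varphi_{\theta'}\ge\kappa ks.$$

*Proof.* The bound on the curves is immediate. In family (c), $Q_\theta=\theta Q_1$. This gives the first displayed inequality, and shows that each of the other two differences is at least $sh\underline d\tau^2/2$.

In family (b), an optimal price lies in $[\frac12,1]$. There the derivative of $(p-w)D_\theta(p)$ in $p$ is $-\theta\lambda+w(99+\theta\lambda)/p^2$. Price $\frac12$ is therefore optimal for $0\le w\le\lambda/404$, and price 1 is optimal for $w\ge2\lambda/99$.

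For $w\ge0$, it follows that $\Pi_{\theta'}(w)-\Pi_\theta(w)$ lies in $[0,s\lambda/2]$. It equals $s\lambda(\frac12-w)$ on the first of these ranges and vanishes on the second. Thus
$$I:=\frac1h\int_0^\infty(\Pi_{\theta'}-\Pi_\theta)\,dw\in\Big[\frac{ks}{1616},\frac{ks}{99}\Big].$$
For $\tau>N/21$ we have $h\tau>2\lambda/99$. The three differences in the statement are then $Ns/2$, $s\lambda\tau/2-I\ge ks(\frac1{42}-\frac1{99})$, and $I$. ∎

### 5.2. Proof of Theorem 3(b) and (c)

Put
$$\Psi_1=\min\{k,(k/\sigma^2)^{2/3}\},\qquad \Psi_2=\min\{(k/\sigma)^{4/5},kN^2/T^2\}.$$
Let $\mathcal R$ be the policy's worst-case regret over the family. We prove that $\mathcal R\ge\kappa(\Psi_1+\Psi_2)-C\sqrt{T\log T}$, which gives the general bound in both parts.

We may assume $k\ge C_1\sqrt{T\log T}$, since otherwise all the claims are trivial. Lemmas 6 and 7 then apply, and $hT\le\sqrt T$.

*The lot size.* By (7), $hq_\theta^*=\min_{\tau>0}G_\theta(\tau)/\tau$. Evaluating both ratios at $\tau^*_{1+s}$ and using Lemma 9 gives
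$$q^*_{1+s}-q_1^*\ge\kappa Ns.$$
Choose $s=\min\{1,(k\sigma^4)^{-1/6}\}$, so that $\Psi_1=ks^2\le(\sigma s)^{-4}$. Apply Lemma 8 to $D_1$ and $D_{1+s}$ with $\Gamma=k$. Together with (12) and Lemma 7, this gives
$$\mathcal R\ge\kappa\Psi_1-CkN^2/T^2-C\sqrt{T\log T}. \tag{20}$$
If the policy always orders in period 1, take $s=1$ and use the last assertion of Lemma 8. Then (20) holds with $k$ in place of $\Psi_1$. For large $C_0$ its second term is absorbed by the first, which proves the final claim of (c).

*The number of orders.* Let $j=\lfloor T/\tau^*_{3/2}\rfloor$, and define the continuous function
$$\Phi(\theta)=f_{T,\theta}(j+1)-f_{T,\theta}(j)=\int_j^{j+1}\varphi_\theta(T/x)\,dx.$$
In this integral, $|T/x-\tau^*_{3/2}|\le\tau^*_{3/2}/j$. Hence $|\Phi(3/2)|\le Ck/j$. By Lemma 9, $\Phi$ decreases at rate at least $\kappa k$. For large $C_0$, we therefore have $\Phi(1)\ge\kappa k$ and $\Phi(2)\le-\kappa k$.

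Set $\Gamma=\kappa_0\Psi_2$, where $\kappa_0$ is a sufficiently small constant. There are $\theta_1<\theta_2$ with
$$\Phi(\theta_1)=\Gamma,\qquad \Phi(\theta_2)=-\Gamma,\qquad \theta_2-\theta_1\le C\Gamma/k.$$
By Lemma 3(b), the second differences of $f_{T,\theta}$ at $j$ and $j+1$ are at least $\kappa k/j\ge2\Gamma$. The optimal counts at $\theta_1$ and $\theta_2$ are therefore $j$ and $j+1$, each with margin $\Gamma$. Their lots differ by
$$Q_{\theta_1}\Big(\frac Tj\Big)-Q_{\theta_2}\Big(\frac T{j+1}\Big)\ge\frac{\underline dT}{j(j+1)}-\frac{CN\Gamma}k\ge\frac{\kappa N^2}T.$$
Thus $h$ times the squared difference is at least $\kappa\Gamma$.

The two curves are within $\varepsilon=C\sigma\Gamma/k$ of each other. Since $\Gamma^5\le(k/\sigma)^4$, we have $\varepsilon^{-4}\ge\kappa\Gamma$. Lemmas 7 and 8 and inequality (11) give
$$\mathcal R\ge\kappa\Psi_2-C\sqrt{T\log T}. \tag{21}$$

*Combining the bounds.* A weighted geometric mean shows that $\Psi_1\le(k/\sigma)^{4/5}$. If $kN^2/T^2$ is below a small constant multiple of $\Psi_1$, the second term of (20) is absorbed by the first. Otherwise $\Psi_2\ge\kappa\Psi_1$. In either case, (20) and (21) give the claim. ∎

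### 5.3. Proof of Theorem 3(a)

The usual $\sqrt T$ bound rests on an optimal price that reveals nothing about demand (Broder and Rusmevichientong 2012). It does not transfer directly, because inventory-dependent prices can be informative (den Boer and Zwart 2015). We give a construction that works for all $k,h$ under consideration.

Let $\epsilon=10^{-4}/\sqrt{10T}$. Let $\chi$ be the continuous function that is zero on $[0,3\epsilon/4]$, is linear on $[3\epsilon/4,\epsilon]$, and satisfies $\chi(p+\epsilon)=\chi(p)+\epsilon$. Define two interlaced staircases,
$$D_+(p)=2+10^4(1-\chi(p)),\qquad D_-(p)=2+10^4(1-\chi(p-\epsilon/2)).$$
They are nonincreasing, $4\cdot10^4$-Lipschitz, at least 2, and within $1/\sqrt{10T}$ of each other. Thus (19) applies to the whole horizon.

Let $n_0$ count the periods with $p_t>0.9$. Among the other periods, let $n_+$ count those with $p_t\bmod\epsilon<\epsilon/2$, and let $n_-$ count the rest. Under $D_\pm$, an informed seller can simulate the policy and raise each price counted by $n_\pm$ by $\epsilon/4$. This changes no demand and no inventory cost. Hence
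$$\mathrm{Reg}_\pm\ge\tfrac\epsilon2\,\mathbb E_\pm n_\pm.$$
If $\mathbb E_+n_0<T/4$, then (19) gives $\mathbb E_+n_++\mathbb E_-n_-\ge T/4$. One of the two regrets is then at least $\epsilon T/16$.

Suppose instead that $\mathbb E_+n_0\ge T/4$. Under $D_+$, expected revenue per period is at most 2504 at every price and at most 904 at prices above 0.9. The policy thus earns at most $2104T$.

An informed seller can charge $\frac12$ and order up to $j(D_+(\frac12)+1)$ every $j=\lceil N/100\rceil$ periods. Expected revenue is at least $2500T$, and there is no backlog. Holding costs are at most $Th(10^4(j-1)+2j)\le104T$. Fixed costs are at most $k(T/j+1)\le101T$. The regret in this case is at least $191T$. ∎

## 6. Conclusion and Future Research

The fixed ordering cost adds to the minimax regret a term that comes from the first order, and it leaves the $\sqrt T$ term free of the cycle length. When the added term dominates and is well below $k$, taking backorders for about $\sqrt\Psi$ periods attains the optimal rate.

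Our bounds match up to logarithmic factors, treat the backlog cost $b$ as a constant, and require $T\ge C_0N$ except in Theorem 1. The lower bounds concern the finite-horizon optimum. We have not determined the sharp dependence on $b$, the rate for shorter horizons, or the rate for affine demand when $kh$ is small. With censored lost sales, an empty shelf reveals nothing about demand, so that model calls for a different way to begin.
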